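# The Cost of Losing Object Identities in Deictic Object-Oriented Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning bound for Deictic Object-Oriented MDPs assumes that the agent can tell, after a transition, which object became which. We study what happens when it sees only the multiset of next attribute vectors of up to $n$ objects. The dynamics are deterministic, and each attribute follows a tree over $D$ predicates with at most $K$ known, invertible effects, each on at most $M$ leaves. We determine, up to an absolute constant factor, the worst-case exponent of $D$ in the optimal KWIK bound. It is exactly $nM$ for $n<K$. For $n\ge K$ it is $\Theta(KM\log n/\log K)$, with a leading constant that tends to one as $K$ and $\log_K n$ grow. Logarithmically many attributes suffice to attain it. For Boolean attributes governed by at most one test each, the exponent is exactly $\lfloor\log_2(n+1)\rfloor$, whereas it is one when identities are given. The lower bounds extend to the number of episodes that any reinforcement learning algorithm needs on an explicit task.

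## 1 Introduction

Object-oriented models allow an agent in reinforcement learning (RL) to reuse what it learns about one object on others of the same class. Propositional Object-Oriented MDPs (OO-MDPs) [3] give efficient learning bounds for such models in deterministic environments. Marom and Rosman [7, 8] introduced Deictic OO-MDPs to handle many objects of one class. Each object evaluates predicates from its own point of view and may not name any other object, so one model serves tasks of every size. When each effect occurs at most once in the tree that governs an attribute, their bound is linear in the number $D$ of predicates and independent of the number of objects.

Although the representation has no use for names, the learning algorithm does. Its input is an object together with the next attribute value *of that same object*. An agent watching identical boxes or passengers may not have this correspondence, and it does not need it for planning, since the multiset of objects is already a Markov state. Object alignment is known to matter empirically for neural transition models [2]. It is therefore natural to ask whether the guarantee can be improved so that it no longer needs identities.

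In this paper we show that it cannot, and we find the bound that replaces it. The reason is that a wrong model can permute the objects and so go unnoticed. With $2^c-1$ objects there are $c$ one-test rules, any $c-1$ of which act as a permutation. Searching for such a set costs order $D^c$ observations for fixed $c$, so no bound polynomial in both $D$ and the number of objects is possible. We set up the problem in section 2. In section 3 we state the optimal exponent and an upper bound whose exponent does not depend on the number of attributes. In section 4 we construct domains that match it and derive the consequences for exploration and transfer. All proofs are in the supplementary material.

## 2 Framework

### 2.1 Background

In the KWIK (knows what it knows) protocol [5], an adversary fixes a true model and presents inputs one at a time. The learner must either predict the output correctly or return $\perp$, after which it sees the output. A KWIK bound limits the number of times $\perp$ is returned. Its optimal value is closely related to the eluder dimension [11, 4].

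In a Deictic OO-MDP [7], a schema lists object classes, their attributes, effects and deictic predicates. A deictic predicate $f(o,s)\in\{0,1\}$ may use the attributes of the object $o$, but may refer to other objects of the state $s$ only through their classes. An effect maps the domain of an attribute to itself. A set of effects is *invertible* if distinct effects send each value to distinct values. For a given action and attribute, a full binary tree with predicates at its internal nodes and effects at its leaves determines what happens to each object. If a known invertible set has $K$ effects, each on at most one leaf, Theorem 1 of [7] gives the KWIK bound $K(D+1)+1$ for that attribute.

Observing only a multiset of labels is the setting of learning from label proportions [10], where the aim is statistical accuracy. Mordoch et al. [9] prove bounds exponential in the length of conditions for safe learning of action models, with every fluent observed by name. We know of no published KWIK bound for deictic dynamics under multiset feedback beyond the generic one obtained by counting models [5], whose exponent grows linearly with the number of attributes.

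We use three existing ideas. The first is the combination-lock lower bound, familiar from KWIK learning of conjunctions [5]. The second is the rank argument for bounding the length of a chain of constraints; see [1] for an account. The third is that a population of $N$ vectors is determined by its marginals on about $\log_2N$ coordinates, as in the work of Wigderson and Yehudayoff [12]. The last two give an exponent that is too large by a factor of order $\log K$. Our contributions are the domains of section 4 and a tree-pruning argument that removes this factor.

### 2.2 Deictic representation without identities

We fix one action and one object class with $r$ attributes, and treat the other dynamics as known. Upper bounds can be summed over actions and classes. Attribute $i$ has a known invertible set $E_i$ of at most $K$ effects, where $K\ge2$. In a given state, an object is described by its attribute vector $v$ and the vector $x\in\{0,1\}^D$ of its predicate values.

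**Definition 1.** A *model* is a tuple $h=(h_1,\dots,h_r)$ of trees in which the leaves of $h_i$ are labelled from $E_i$, each effect on at most $M$ leaves. We write $h_i(x)$ for the effect selected by $x$. The model sends the object $(v,x)$ to $(h_1(x)(v_1),\dots,h_r(x)(v_r))$. The set of models is $\mathcal H$.

In the terminology of [7], $M=1$ makes all effects conjunctive and $M>1$ allows all of them to be disjunctive.

**Definition 2.** An *input* is a state whose objects of the chosen class are partitioned into *groups* of size at most $n$. The *outcome* $h(G)$ of a group $G$ is the multiset of vectors to which $h$ sends its objects. The output is the list of outcomes of all groups.

Thus $n$ is the number of objects that can be confused with one another, and $n=1$ is the setting of [7]. Our upper bounds allow any number of groups. Our lower bounds use one.

### 2.3 Limitations of learning one attribute at a time

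With identities, the trees of different attributes can be learned separately. To see why this now fails, take three objects with two Boolean attributes and values $01$, $10$ and $11$. Rule A flips the first attribute if the second is 1. Rule B flips the second if the first is 1.

| Active rules | $01$ becomes | $10$ becomes | $11$ becomes | Multiset changes |
|---|---|---|---|---|
| none | $01$ | $10$ | $11$ | no |
| A | $11$ | $10$ | $01$ | no |
| B | $01$ | $11$ | $10$ | no |
| A and B | $11$ | $11$ | $00$ | yes |

Suppose each rule is activated by one unknown position of its own $q$-position dial. An agent that tracks objects can search the two dials separately. An agent that does not track them sees no change until both dials are right, and must search $q^2$ settings.

## 3 Learning transition dynamics

**Definition 3.** Let $Q(n,K,M,r,D)$ be the largest optimal KWIK bound of a deterministic learner, over all schemas as above with at most $r$ attributes and at most $D$ predicates. The *KWIK exponent* is
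$$\kappa(n,K,M)=\sup_r\ \limsup_{D\to\infty}\frac{\log Q(n,K,M,r,D)}{\log D}.$$

**Theorem 1.** Let $n,M\ge1$ and $K\ge2$.

(a) If $n<K$, then $\kappa=nM$.

(b) If $n\ge K$, then
$$(KM-1)\lfloor\log_Kn\rfloor\ \le\ \kappa\ \le\ \beta_K\,KM\log_K(n+1),$$
where $\beta_K\le4$ depends only on $K$ and tends to 1 as $K\to\infty$. For every fixed real $\theta\ge1$,
$$\frac{\kappa(\lceil K^\theta\rceil,K,M)}{KM}\to\lfloor\theta\rfloor\quad\text{as }K\to\infty,\text{ uniformly in }M.$$

(c) If $K=2$, then $\kappa=(2M-1)\lfloor\log_2(n+1)\rfloor$, provided that $M=1$ or $n+1$ is not a power of two.

(d) Let $n\ge K$ and $d=(KM-1)\lfloor\log_Kn\rfloor$. If $\lfloor\log_Kn\rfloor\le r\le D$ and $D\ge4d^2$, then $D^{d/2}\le Q\le D^{64d}$.

Each additional object therefore adds $M$ to the exponent while there are fewer objects than effects. After that, for large $K$, the exponent rises by about $KM$ whenever the number of objects is multiplied by $K$. Part (d) shows that this order of growth holds already for moderate $D$.

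We claim no novelty for $n=1$, where the exponent $M$ reflects the usual difficulty of conjunctions of length $M$. That case does require the term linear in $M$ in Theorem 1 of [7] to be read as counting truth assignments, which is what their algorithm stores, rather than leaves. Our comparisons with [7] use $M=1$, where this issue does not arise.

The upper bounds hold for the standard enumeration learner [5], shown as Algorithm 1. We bound its number of observations and do not claim that it runs in polynomial time.

---
**Algorithm 1:** prediction and learning without identities.

1. $\mathcal V\leftarrow\mathcal H$
2. **foreach** input **do**
3. &emsp;**if** all models in $\mathcal V$ give the same output **then** predict it
4. &emsp;**else** return $\perp$, observe the output and remove from $\mathcal V$ the models that disagree with it
---

Call a sequence of inputs *informative* if, for each of them, some model is correct on all earlier inputs and wrong on that one. Algorithm 1 never errs, and the inputs on which it returns $\perp$ form an informative sequence.

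**Theorem 2.** For an integer $1\le H\le K$, put
$$k=\lfloor\log_2(n+1)\rfloor,\qquad m=\lfloor\log_{H+1}(n+1)\rfloor,\qquad\Lambda=M\big(Km+H(k-m)\big).$$
Every informative sequence has length at most
$$\min\Big\{\big(1+rK(2D)^M\big)^n,\ \ r^k(4K^2)^\Lambda D^{\Lambda-k}\Big\}.$$

The idea behind the second bound is that the observed multiset leaves each object only $n$ possible destinations. A disagreement can then be detected by functions that involve $k$ trees at a time. Moreover, only $m$ of these trees need to be known in full. The others can be pruned to the $H$ effects that occur most often among the possible destinations. Pruning gives wrong answers on rare effects, and correcting one of them requires the full tree. However, each correction concerns a set of destinations smaller by a factor of at least $H+1$, so corrections are nested at most $m$ deep.

## 4 Hard domains

Each domain has a class $Token$, whose dynamics under an action $Go$ are to be learned, and one object of a class $Panel$. The panel has $d$ dials with values in $\{1,\dots,q\}$, where $q\ge2$, and $Go$ does not change them.

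The true model $h^w$ is specified by a secret $w\in\{1,\dots,q\}^d$. A dial is *right* if it shows the corresponding entry of $w$. Each dial occurs in one test of $h^w$. The schema contains $q$ versions of that test, one for each possible entry, so $D=dq$. The tests use only the token's own attributes and the class $Panel$, and so are deictic. All trees are lists: the first true test selects its leaf, and a final leaf is selected if none is true. The tokens form one group, and we write $L=KM$.

**Definition 4.** A domain with a given configuration of tokens is a *lock* if there are multisets $\mu_0\ne\mu_1$ such that, for every secret $w$ and dial setting $z$, the outcome of $Go$ is $\mu_0$ when $z\ne w$ and $\mu_1$ when $z=w$.

### 4.1 Torus domain

Tokens have $c\ge1$ attributes in $\mathbb Z_K$, and there is one token at each point of $\mathbb Z_K^c$. The effects are the $K$ cyclic shifts. For $K=2$ these are the $Flip$ effects of [7]. The dials are indexed by $(i,t)$ with $1\le i\le c$ and $1\le t\le L-1$. Attribute indices are read cyclically, so $c+1$ means 1.

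Choose $\sigma_1,\dots,\sigma_{L-2}$ so that the list $\sigma_1,\dots,\sigma_{L-2},-1,0$ contains each residue $M$ times. The tree of attribute $i$ is as follows.

| Position | Test | Shift |
|---|---|---|
| $t=1,\dots,L-2$ | dial $(i,t)$ is wrong | $\sigma_t$ |
| $L-1$ | dial $(i,L-1)$ is right and $v_{i+1}=1$ | $-1$ |
| final leaf | | $0$ |

We also use two variants. The *punctured Torus* has $K=2$ and $M=1$ and omits the token at the origin. Subsection 2.3 is its case $c=2$.

The *Ring*, for $n<K$, has one attribute in $\mathbb Z_{2n}$ and a token at each even residue. Its effects are the $n$ even shifts and the shift by 1. Its tree tests whether each of $nM$ dials is wrong. The corresponding leaves carry even shifts, each $M$ times, and the final leaf shifts by 1.

**Theorem 3.** The following are locks.

| Domain | Tokens | Attributes | Dials $d$ |
|---|---|---|---|
| Torus | $K^c$ | $c$ | $c(KM-1)$ |
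| Punctured Torus | $2^c-1$ | $c$ | $c$ |
| Ring | $n$ | $1$ | $nM$ |

### 4.2 Depot domain

The difficulty is not peculiar to cyclic shifts. Let $E_1,\dots,E_c$ be *any* invertible sets of $K$ effects. All tokens start with the same values $\bar v_1,\dots,\bar v_c$ in the corresponding attributes. They differ in one further attribute, a location $\ell\in\{0,\dots,L-1\}^c$, with one token at each location. The only effect on location sends the token to a fixed depot.

For each $i$, list the effects of $E_i$ as $e_{i,1},\dots,e_{i,L}$, each $M$ times, with $e_{i,L-1}\ne e_{i,L}$. Tree $i$ has $L-1$ tests, and its leaf $t$ carries $e_{i,t}$. For $t<L-1$, test $t$ is *armed* if dial $(i,t)$ is right. Test $L-1$ is armed if dial $(i,L-1)$ is right and $\ell_{i+1}=0$, with indices again cyclic. Test $t$ is true if it is armed and $\ell_i=t$, or if it is not armed and $\ell_i<t$.

**Theorem 4.** For any such effect sets, the Depot domain is a lock with $(KM)^c$ tokens, $c+1$ attributes and $c(KM-1)$ dials.

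For $M=1$ it has as many tokens and dials as the Torus. The lower bound of Theorem 1(b) for conjunctive effects thus holds for every choice of invertible effect sets of size $K$, once the action may also overwrite a location.

### 4.3 Exploration and transfer

A lock defines an episodic task. Each episode starts with the given tokens and all dials at 1, and lasts at most $d+1$ steps. There are $dq$ actions with known dynamics, each setting one dial to one value. The action $Go$ ends the episode and earns reward 1 if its outcome differs from $\mu_0$. All other rewards are 0. The reward function is known, and the optimal undiscounted return is 1.

**Theorem 5.** The following hold for each lock of Theorems 3 and 4.

(a) Without identities, a KWIK learner with failure probability $\delta<1/2$ has bound at least $\frac{1-2\delta}{1-\delta}(q^d-1)$.

(b) Without identities, for every RL algorithm and every $T$ there is a secret for which the probability of any reward in the first $T$ episodes is at most $T/q^d$.

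(c) If $M=1$ and identities are observed, some algorithm has at most $1+2rKD$ unrewarded episodes.

(d) If $M=1$, at most $1+2rKD$ transitions from one-token states of the learner's choice determine the dynamics for every number of tokens.

For example, take the punctured Torus with $n=2^c-1\ge3$ and $q=n$. Without identities, $n^c/2$ episodes are needed to earn a reward with probability one half. With identities, $O(n\log^2n)$ suffice. For the Ring with $M=1$, $K=n+1$ and $q=2$, the KWIK bound is at least $2^n-1$, while the bound of [7] with identities is $O(n^2)$.

This cost is specific to certifying predictions and to exploration. If outputs are always revealed and errors are allowed, the halving algorithm [6] makes at most $\log_2|\mathcal H|\le rKM\log_2(4KD)$ mistakes, with or without identities.

## 5 Concluding remarks

We have shown that the polynomial learning guarantee for Deictic OO-MDPs depends on tracking objects, even when every effect is conjunctive and every tree has one test. When $n\ge K$ objects can be confused, the worst-case KWIK exponent is $\Theta(KM\log n/\log K)$. Our domains are constructed to be hard, and we do not claim that Taxi or Sokoban behave in this way. The exact exponent remains open for $3\le K\le n$, and for $K=2$ and $M>1$ when $n+1\ge4$ is a power of two.

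# Supplementary Material

## 1 Torus domain: proof of Theorem 3

In all our domains, the movement of the tokens when $z=w$ does not depend on $w$. It therefore suffices to show that all wrong settings give one outcome $\mu_0$ and that the right setting gives a different one.

In the Torus, $Go$ applies a map $v\mapsto v'$ of the form
$$v_i'=v_i+\phi_i(v_{i+1}).$$
If some dial of attribute $i$ is wrong, $\phi_i$ is constant. Otherwise $\phi_i(y)=-\mathbf 1[y=1]$.

If $z\ne w$, some $\phi_i$ is constant, so $v'$ determines $v_i$. It then determines $v_{i-1}=v'_{i-1}-\phi_{i-1}(v_i)$, and so on round the cycle. The map is a bijection, and the outcome $\mu_0$ has one token at each point. If $z=w$, both $(0,\dots,0)$ and $(1,\dots,1)$ are sent to the origin, so the outcome differs from $\mu_0$.

In the punctured Torus $L=2$, so $\phi_i(0)=0$ for every setting and the origin is always fixed. A wrong setting therefore permutes the nonzero vectors. The right setting sends $(1,\dots,1)$ to the origin, which is unoccupied in $\mu_0$.

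In the Ring, a wrong setting applies the same even shift to all tokens, and the outcome is the set of even residues. The right setting gives the odd residues. ∎

## 2 Depot domain: proof of Theorem 4

Fix $z$ and $w$. In tree $i$, the first $L-2$ tests depend on a token only through $\ell_i$. We claim that each of them sends exactly one value of $\ell_i$ to its leaf. We also claim that after $t\le L-2$ tests the remaining values are $\{\xi\}\cup\{t+1,\dots,L-1\}$, where $\xi\le t$, and $\xi=0$ exactly when the first $t$ dials are right.

This holds for $t=0$. If test $t$ is armed, it removes the value $t$ and leaves $\xi$ unchanged. Otherwise it removes the old $\xi$, and $t\ge1$ becomes the new one. This proves the claims.

Let $\xi_i$ be the value of $\xi$ after $L-2$ tests. The values $\xi_i$ and $L-1$ reach the last test. When armed, it sends them to leaves $L$ and $L-1$ respectively. When not armed, it sends them to leaves $L-1$ and $L$ respectively.

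Let $\lambda(\ell)\in\{1,\dots,L\}^c$ be the vector of leaves reached by the token at $\ell$. We show that
$$\ell\ne\ell'\text{ and }\lambda(\ell)=\lambda(\ell')\quad\Longrightarrow\quad z=w\text{ and }\ell,\ell'\in\{0,L-1\}^c.\tag{1}$$
Choose $i$ with $\ell_i\ne\ell'_i$. The two tokens reach the same leaf of tree $i$, so $\{\ell_i,\ell'_i\}=\{\xi_i,L-1\}$ and the last test is armed for exactly one of them. Hence dial $(i,L-1)$ is right, and exactly one of $\ell_{i+1},\ell'_{i+1}$ is 0. The same argument now applies to $i+1$ and also gives $\xi_{i+1}=0$. Going round the cycle proves (1).

If $z\ne w$, then $\lambda$ is a bijection by (1), so the outcome is a fixed multiset $\mu_0$. Let $y$ be the attribute vector with values $e_{i,L}(\bar v_i)$ and location at the depot. By invertibility, exactly $M^c$ leaf vectors produce $y$, so $y$ has multiplicity $M^c$ in $\mu_0$.

If $z=w$, every $\xi_i$ is 0. Thus $\lambda(\ell)\in\{L-1,L\}^c$ exactly when $\ell\in\{0,L-1\}^c$. By (1) and counting, each leaf vector outside $\{L-1,L\}^c$ receives exactly one token. A token in $\{0,L-1\}^c$ reaches leaf $L$ of tree $i$ exactly when $\ell_i=\ell_{i+1}$, so $(L,\dots,L)$ receives exactly two tokens. No other vector in $\{L-1,L\}^c$ produces $y$, because $e_{i,L-1}\ne e_{i,L}$. Hence $y$ has multiplicity $M^c+1$. ∎

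## 3 Proof of Theorem 2

Let $h^*$ be the true model. Suppose $h'(G)\ne h^*(G)$ for a group $G$. A *witness* for $(G,h')$ is a function $\Phi:\mathcal H\to\mathbb R$ such that $\Phi(h')\ne0$, and $\Phi(h)=0$ whenever $h(G)=h^*(G)$.

**Lemma 1.** If a vector space $\mathcal W$ contains a witness for every such pair, then informative sequences have length at most $\dim\mathcal W$.

*Proof.* For input $t$, choose a model $g_t$ that is correct on earlier inputs and wrong on a group $G_t$ of input $t$. Let $\Phi_t\in\mathcal W$ be a witness for $(G_t,g_t)$. Then $\Phi_s(g_t)=0$ for $s<t$, and $\Phi_t(g_t)\ne0$. The matrix $(\Phi_s(g_t))$ is triangular with nonzero diagonal, so the $\Phi_t$ are linearly independent. ∎

Below, the objects of $G$ are $(v_p,x_p)$. We write $\mu=h^*(G)$ and $\mu'=h'(G)$, and $\mu(y)$ is the multiplicity of $y$ in $\mu$.

### 3.1 The first bound

The multisets $\mu\ne\mu'$ have equal size, so some $y$ has $\mu'(y)<\mu(y)$. Let $P$ be the set of objects that $h'$ does not send to $y$. For $p\in P$, choose an attribute $i$ with $h'_i(x_p)(v_{p,i})\ne y_i$.

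If no effect sends $v_{p,i}$ to $y_i$, put $\Phi_p=1$. Otherwise exactly one effect $e$ does so, and $h'_i(x_p)\ne e$. The path to each leaf of $h'_i$ labelled $e$ then contains a literal (a predicate with a required truth value) that $x_p$ violates. There are at most $M$ such leaves. Choose a set $S$ of between 1 and $M$ literals, all violated by $x_p$, that meets each of these paths, and put
$$\Phi_p(h)=\mathbf 1[\text{every path in }h_i\text{ to a leaf labelled }e\text{ contains a literal of }S].$$

In both cases $\Phi_p(h')=1$, and $\Phi_p(h)=1$ implies that $h$ does not send $p$ to $y$. If $\prod_{p\in P}\Phi_p(h)=1$, then $h$ sends at most $|G|-|P|=\mu'(y)<\mu(y)$ objects to $y$. This product is therefore a witness. It has at most $n$ factors, each drawn from a list of at most $1+rK(2D)^M$ functions that includes the constant 1. Lemma 1 gives the first bound.

### 3.2 Interpolation with pruned trees

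The next lemma is a standard form of the fact about sparse populations mentioned in subsection 2.1 of the main text.

**Lemma 2.** Let $U$ be a nonempty subset of a finite product of finite sets. Every function $\psi:U\to\mathbb R$ agrees on $U$ with a linear combination of indicators $\mathbf 1[u_I=a]$, each involving a set $I$ of at most $\lfloor\log_2|U|\rfloor$ coordinates.

*Proof.* We induct on the number of coordinates. With none, $\psi$ is constant. Otherwise write $u=(e,u')$ and $U_e=\{u':(e,u')\in U\}$, and let $e_0$ maximise $|U_e|$.

By induction, choose a combination $\psi_0$ that agrees with $\psi(e_0,\cdot)$ on $U_{e_0}$. Its formula defines it for all $u'$. For each $e\ne e_0$ with $U_e$ nonempty, choose a combination $\psi_e$ that agrees with $\psi(e,\cdot)-\psi_0$ on $U_e$. Then
$$\psi_0(u')+\sum_{e\ne e_0,\ U_e\neq\emptyset}\mathbf 1[u_1=e]\,\psi_e(u')$$
agrees with $\psi$ on $U$. Since $|U_e|\le|U|/2$ for $e\ne e_0$, every term involves at most $\lfloor\log_2|U|\rfloor$ coordinates. ∎

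For $B\subseteq E_i$ with $1\le|B|\le H$, define the *pruned tree* $h_i^B$ as follows. Delete every subtree of $h_i$ that has no leaf labelled in $B$, and replace each node left with one child by that child. If nothing remains, take a single leaf labelled with a fixed element of $B$. The result has at most $HM$ leaves, and
$$h_i(x)\in B\quad\Longrightarrow\quad h_i^B(x)=h_i(x).\tag{2}$$
A *full factor* for attribute $i$ is any real function of $h_i$. A *pruned factor* is a function of $h_i^B$ for one such $B$. Write $h_I(x)=(h_i(x))_{i\in I}$.

**Lemma 3.** Fix $x\in\{0,1\}^D$, a set $I$ of attributes, a nonempty $U\subseteq\prod_{i\in I}E_i$ and a vector $a\in\prod_{i\in I}E_i$. There is a function $\Phi$ on $\mathcal H$ such that
$$\Phi(h)=\mathbf 1[h_I(x)=a]\quad\text{whenever }h_I(x)\in U.$$
It is a linear combination of products that have one factor for each attribute in $I$. In each product at most $\lfloor\log_{H+1}|U|\rfloor$ factors are full, and the others are pruned.

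*Proof.* We induct on $|I|$, taking $\Phi=1$ for $I=\emptyset$. Choose $i\in I$ and write $a=(a_i,a')$. For $e\in E_i$, let $U_e=\{u':(e,u')\in U\}$, and let $U'=\bigcup_eU_e$, so that $|U'|\le|U|$. Let $B$ consist of the $\min(H,|E_i|)$ effects with the largest $|U_e|$. Then
$$|U_e|\le|U|/(H+1)\quad\text{for }e\notin B.\tag{3}$$
Apply the induction hypothesis to $I\setminus\{i\}$ and $a'$. Let $\Phi'$ be the function it gives for $U'$, and $\Phi_e$ the function it gives for $U_e$. Put $\Phi_e=0$ if $U_e$ is empty.

If $a_i\notin B$, take $\Phi=\mathbf 1[h_i(x)=a_i]\,\Phi_{a_i}$. It has the required values. It uses one new full factor, which (3) allows.

If $a_i\in B$, take
$$\Phi=\mathbf 1[h_i^B(x)=a_i]\Big(\Phi'-\sum_{e\notin B}\mathbf 1[h_i(x)=e]\,\Phi_e\Big).$$
To check its values, suppose $h_I(x)=(e,u')\in U$. If $e\in B$, the sum vanishes, and (2) gives $\Phi(h)=\mathbf 1[e=a_i]\,\mathbf 1[u'=a']$. If $e\notin B$, then $\Phi'(h)$ and $\Phi_e(h)$ both equal $\mathbf 1[u'=a']$. Hence $\Phi(h)=0$, which is correct since $e\ne a_i$.

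The products coming from $\Phi'$ gain a pruned factor. Those coming from $\Phi_e$ gain the single full factor $\mathbf 1[h_i^B(x)=a_i]\,\mathbf 1[h_i(x)=e]$, which (3) again allows. ∎

### 3.3 The second bound

Let $\mathcal W$ be the span of all functions that depend on $h$ only through a tuple
$$\big(h_{i_1},\dots,h_{i_m},\ h_{i_{m+1}}^{B_{m+1}},\dots,h_{i_k}^{B_k}\big),$$
where indices may repeat. A pruned factor is also a full factor. So $\mathcal W$ contains the constants, and every product of at most $k$ factors of which all but at most $m$ are pruned.

There are at most $r^kK^{H(k-m)}$ choices of indices and sets. A full binary tree with $s$ leaves has at most $4^{s-1}$ shapes. The number of labelled trees with at most $N$ leaves is therefore at most
$$\sum_{s=1}^N4^{s-1}D^{s-1}K^s\le(4K)^ND^{N-1}.$$
Using $N=KM$ for full trees and $N=HM$ for pruned trees gives
$$\dim\mathcal W\le r^kK^{H(k-m)}(4K)^\Lambda D^{\Lambda-k}\le r^k(4K^2)^\Lambda D^{\Lambda-k}.$$

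It remains to find a witness for $(G,h')$ in $\mathcal W$. If $\mu'$ contains a vector outside the support of $\mu$, let $y$ be such a vector. Otherwise let $y$ be any vector with $\mu'(y)\ne\mu(y)$. Put $Y=\operatorname{supp}\mu\cup\{y\}$, so that $|Y|\le n+1$.

For each object $p$, let $U_p$ be the set of effect vectors that send $v_p$ into $Y$. It contains the effect vector selected by $h^*$, and invertibility gives $|U_p|\le n+1$. Apply Lemma 2 on $U_p$ to the indicator that $v_p$ is sent to $y$. Then apply Lemma 3, with $x=x_p$, to each resulting indicator $\mathbf 1[u_I=a]$ and the projection of $U_p$ onto $I$. We obtain $\Phi_p\in\mathcal W$ with
$$\Phi_p(h)=\mathbf 1[h\text{ sends }p\text{ to }y]\quad\text{whenever }h\text{ sends }p\text{ into }Y.$$

If $y\notin\operatorname{supp}\mu$, choose an object $p$ that $h'$ sends to $y$. Then $\Phi_p(h')=1$. A model with outcome $\mu$ sends $p$ into $Y\setminus\{y\}$, so $\Phi_p$ vanishes on it. Thus $\Phi_p$ is a witness.

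Otherwise $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$. Then $h'$, like every model with outcome $\mu$, sends all objects into $Y$. The function $\sum_p\Phi_p-\mu(y)$ vanishes on models with outcome $\mu$ and equals $\mu'(y)-\mu(y)\ne0$ at $h'$, so it is a witness. Lemma 1 completes the proof. ∎

## 4 Proof of Theorem 5

(a) Suppose that for every secret, with probability at least $1-\delta$, the learner makes no error and returns $\perp$ at most $b$ times. Fix a secret $w$ and present the other $N=q^d-1$ settings in a fixed order. Let $X$ be the number of times the learner predicts $\mu_0$.

Up to the prediction at setting $z$, the interaction has the same distribution under the secrets $w$ and $z$. Under $z$, predicting $\mu_0$ there is an error, so it has probability at most $\delta$. Hence $\mathbb EX\le\delta N$ under $w$. On the other hand, $X\ge N-b$ with probability at least $1-\delta$. Therefore $(1-\delta)(N-b)\le\delta N$, which rearranges to the claim.

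(b) Draw $w$ uniformly and fix the algorithm's random choices. Consider the run in which every use of $Go$ returns $\mu_0$. It tries at most $T$ settings in $T$ episodes. Unless $w$ is among them, the actual run is this run and earns no reward. The probability of a reward is thus at most $T/q^d$ on average over secrets, and hence for some secret.

(c) In each episode, choose $z$ such that $h^z$ agrees with all observations so far, set the dials to $z$ and take $Go$. An unrewarded episode refutes $h^z$. These episodes form an informative sequence with groups of size one. The first bound of Theorem 2, with $n=M=1$, limits their number to $1+2rKD$.

(d) Repeatedly observe a one-token state on which two consistent models disagree. By the same bound, this stops after at most $1+2rKD$ observations. All consistent models then agree with the true one for every token value and dial setting. The predicates depend on nothing else, so the models agree for any number of tokens. ∎

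## 5 Proof of Theorem 1

For a lock with $d$ dials and any $D\ge2d$, take $q=\lfloor D/d\rfloor$. Theorem 5(a) with $\delta=0$ gives
$$Q\ge\lfloor D/d\rfloor^d-1\tag{4}$$
whenever $n$ and $r$ are at least the numbers of tokens and attributes of the lock. In particular $\kappa\ge d$. Theorem 2 gives $\kappa\le nM$, and $\kappa\le\Lambda-k$ for every $H$.

(a) The Ring has $d=nM$.

(b) The Torus with $c=\lfloor\log_Kn\rfloor$ gives the lower bound. For the upper bound,
$$\Lambda\le M(Km+Hk)\le KM\log_K(n+1)\left(\frac{\log K}{\log(H+1)}+\frac{H\log_2K}{K}\right).$$
Let $\beta_K$ be the minimum of the bracket over $1\le H\le K$. Taking $H=\lfloor\sqrt K\rfloor$ gives $\beta_K\le2+(\log_2K)/\sqrt K\le4$. Taking $H=\lceil K/(\log_2K)^2\rceil$ gives $\beta_K\le1+O(\log\log K/\log K)$ as $K\to\infty$. Also $\beta_K\ge\log K/\log(K+1)$, so $\beta_K\to1$.

Now let $n=\lceil K^\theta\rceil$ and use the second choice of $H$. Then $\log_{H+1}(n+1)\to\theta$, so $m\le\lfloor\theta\rfloor$ for large $K$, while $Hk/K\to0$. Hence $\kappa/(KM)\le\lfloor\theta\rfloor+o(1)$. The lower bound gives $\kappa/(KM)\ge(1-1/K)\lfloor\theta\rfloor$. Neither estimate depends on $M$.

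(c) With $K=2$ and $H=1$ we have $m=k$ and $\Lambda-k=(2M-1)k$. If $n+1$ is not a power of two, then $n\ge2^k$, and the Torus with $c=k$ matches this bound. If $M=1$, the punctured Torus with $c=k$ matches it, since $n\ge2^k-1$.

(d) Since $D\ge4d^2$, we have $\lfloor D/d\rfloor\ge2\sqrt D-1\ge\sqrt D+1$. So (4), applied to the Torus with $c=\lfloor\log_Kn\rfloor$, gives $Q\ge D^{d/2}$.

For the upper bound, $\log_K(n+1)\le c+1\le2c$, so the estimate in (b) gives $\Lambda\le8KMc\le16d$ for a suitable $H$. Each of $r$, $K$ and 4 is at most $D$. Theorem 2 therefore gives $Q\le(4K^2D)^\Lambda\le D^{4\Lambda}\le D^{64d}$. ∎
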